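# Hidden Landmarks and Subquadratic (1+ε)-Approximate Distances in Undirected Graphs under Adaptive Edge Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle packing bounds for weighted correlation clustering are computed by finding a short path, deleting some of its edges, and repeating. For $m$ such steps on a sparse graph with $m$ edges, known data structures need quadratic time or lose a large factor in path length. We show that neither is necessary. For undirected graphs with polynomially bounded integer lengths and any fixed $k\in\mathbb N$ and $\varepsilon>0$, we give a randomized data structure that processes $m$ deletions and distance queries with stretch $1+1/k+\varepsilon$ in total time $m^{2-1/(2k+1)+o(1)}$. Each operation may depend on all earlier answers. We also report walks of stretch $1+\varepsilon$, in total time $m^{2-\Omega(\varepsilon/\log(1/\varepsilon))}$ plus time almost linear in the output. Under the combinatorial clique hypothesis, the saving in the exponent for distance queries is optimal among combinatorial algorithms, up to a factor that tends to two as $k$ grows.

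## 1. Introduction

The subject of this paper is the search for short paths in an undirected graph that loses edges, where the edges lost depend on the paths found before.

This search is the inner loop of Iterative Cycle Packing (ICP), the algorithm by which Lange et al. (2018) compute lower bounds for weighted correlation clustering. ICP finds a shortest cycle with exactly one repulsive edge, packs it, and removes the edges it exhausts. A cycle consumes weight on each of its edges but contributes to the bound only once, so its length matters. Multiplicative weights methods for multicommodity flow access a graph in a similar way (Mądry, 2010; Chuzhoy, 2021). On a sparse graph with $m$ edges, $m$ searches take quadratic time, whether each starts from scratch or all distances are maintained. The known faster data structures that tolerate such dependent deletions lose at least a large constant factor in path length.

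Our contributions are these. Firstly, we show how to keep a random sample of nodes, the *landmarks*, hidden from a user who consults it polynomially often. Negative answers require no new landmarks, and a positive answer requires, on average, only a polynomially small fraction of one.

Secondly, we use hidden landmarks to answer distance queries in undirected graphs with polynomially bounded integer lengths (Theorem 1). For fixed $k$ and $\varepsilon$, any deletions and $q$ queries are processed with stretch $1+1/k+\varepsilon$ in total time
$$(m+q)\,m^{1-1/(2k+1)+o(1)} .$$
For $q=m$, this is $m^{5/3+o(1)}$ at stretch $2+\varepsilon$ and $m^{9/5+o(1)}$ at stretch $3/2+\varepsilon$. The guarantees hold with high probability against an adversary who sees all answers but not the internal state. To our knowledge, no subquadratic bound was known for any stretch below 2.

Thirdly, we report walks of stretch $1+\varepsilon$ (Theorem 2). This needs a separate construction, because a walk through a landmark gives the landmark away. As a consequence, ICP with near-shortest cycles runs in subquadratic time, apart from time almost linear in the size of the packing (Corollary 1).

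Section 7 also shows that, under standard hypotheses, combinatorial algorithms cannot remove the dependence of the exponent on the stretch, or extend the result to insertions or to directed graphs.

## 2. Related Work

Under edge deletions, all distances of an unweighted undirected graph can be maintained with stretch $1+\varepsilon$ in total time $\tilde O(m|V|)$. Roditty & Zwick (2012) prove this for an *oblivious* adversary, who fixes all operations in advance. Henzinger et al. (2016) make it deterministic, and Bernstein et al. (2021) obtain $m|V|^{1+o(1)}$ deterministically for weighted graphs. These structures answer queries much faster than ours, and they remain preferable for dense graphs. The trade-offs of Abraham & Chechik (2013) and Dory et al. (2024) also take time at least $|V|^2$.

Subquadratic time is known against an oblivious adversary for stretch 3 and above (Chechik, 2018; Łącki & Nazari, 2022). Against an adaptive adversary, total time $m^{1+\eta}$ is achieved with polylogarithmic stretch by Chuzhoy (2021) and with stretch $2^{\mathrm{poly}(1/\eta)}$ by Haeupler et al. (2024).

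For static sparse graphs, Agarwal & Godfrey (2013) and Agarwal (2014) reach stretch below 2 by combining landmarks with iterated local searches. The chains of Section 3.4 and the geometric argument of Section 5 come from this work. Against an oblivious adversary, it would suffice to attach a decremental single-source structure to each of their landmarks. An adaptive adversary who locates a landmark, however, can isolate it with a few deletions, and a replacement costs linear time.

Protecting a sample by noisy answers is an idea from differential privacy (Dwork et al., 2015; Hassidim et al., 2020). The generic transformation of Beimel et al. (2022) for dynamic algorithms uses about $\sqrt q$ copies of a data structure, which would erase our saving. Closest to Section 4 are the analyses that charge privacy loss to individual elements or only to positive answers (Kaplan et al., 2021; Cohen & Lyu, 2023), and the cardinality sketches of Cohen et al. (2025), which are robust as long as no element takes part in too many queries. We cannot restrict the queries in this way. Instead, we occasionally redraw the part of the sample that has just been used. Resampling against an adaptive adversary occurs in another form in Bernstein et al. (2022). The cores of Section 6 and the ball-growing argument that counts them are adapted from Bernstein et al. (2021).

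## 3. Problem Formulations

Throughout, $k$, $\varepsilon$ and $\xi$ are constants and $m$ is sufficiently large. The notation $\tilde O$ hides polylogarithmic factors. *With high probability* (w.h.p.) means with probability $1-m^{-\omega(1)}$.

### 3.1. Cycle Packing

An instance of weighted correlation clustering is a graph with nonzero edge costs $c_e$. An edge is *attractive* if $c_e>0$ and *repulsive* otherwise. A cycle with exactly one repulsive edge is *conflicted*. Suppose values $y_C\ge0$ on conflicted cycles satisfy $\sum_{C\ni e}y_C\le|c_e|$ for all $e$. Then $\sum_Cy_C$ is a lower bound on the weight of the disagreements of any clustering.

ICP starts with residual weights $|c_e|$. It picks a conflicted cycle $C$, shortest first, and sets $y_C$ to the least residual weight on $C$. It subtracts $y_C$ along $C$, deletes the edges whose weight has become zero, and repeats until no conflicted cycle remains. Picking a cycle amounts to finding a path of attractive edges between the ends of a repulsive edge.

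### 3.2. Decremental Distance Oracles

Let $G=(V,E)$ be a simple undirected graph that initially has $m$ edges and no isolated nodes. Its edges have integer lengths in $[1,U]$, where $U=m^{O(1)}$. We write $d$ for the current distance and $\mathrm{ball}(v,R)=\{w\mid d(v,w)\le R\}$.

**Definition 1.** A *decremental oracle of stretch $\alpha$* processes edge deletions and queries $(s,t)$. It answers a *distance query* with a number in $[d(s,t),\alpha\,d(s,t)]$. It answers a *path query* with an $s$–$t$ walk of length at most $\alpha\,d(s,t)$, or reports that none exists. An *adaptive adversary* knows the graph and the algorithm, has unlimited computing power, and chooses each operation after seeing all previous answers. It observes nothing else about the execution.

The number $q$ of queries is always $m^{O(1)}$. Running times are totals over all operations and include preprocessing.

### 3.3. Single-Source Distances

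Our algorithms use one external result.

**Lemma 1** (Bernstein et al. (2021)). *Fix $\xi>0$. For a graph as in Section 3.2 and a source $z$, there is a deterministic data structure that explicitly maintains, under edge deletions, estimates*
$$d(z,v)\le D_z(v)\le(1+\xi)\,d(z,v)\qquad\text{for all } v$$
*in total time $m^{1+o(1)}$. On request, it reports a $z$–$v$ walk of length at most $(1+\xi)d(z,v)$, in time $m^{o(1)}$ per edge of the walk.*

We can start this structure at any moment by replaying the deletions made so far, within the same total time. Thus $D_z(v)$ is determined by the sequence of deletions for *every* node $z$, whether or not we run the structure for $z$.

### 3.4. Neighborhoods and Chains

For local searches, we replace each node $v$ by a path of $\deg v$ *copies*. The copies are joined by edges of length zero that are never deleted, and each copy receives one original edge. The resulting graph has $n=2m$ nodes and maximum degree 3, and distances are unchanged. From now on, nodes are nodes of this graph. Lemma 1 is still applied to $G$, with each copy standing for its original. Edges of length zero are omitted from reported walks.

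Let $b\le n$ be a parameter. Run Dijkstra's algorithm from $v$, with a fixed rule for ties, until $b$ nodes are settled. This takes time $\tilde O(b)$. Let $N(v)$ be the set of settled nodes, and let $r(v)$ be their largest distance from $v$. If the component of $v$ has fewer than $b$ nodes, let $N(v)$ be that component and $r(v)=\infty$.

**Definition 2.** A *hop* from $v$ is the path this search has found to a node that lies in $N(v)$ or is adjacent to $N(v)$. A *chain* is a concatenation of hops, possibly of none.

There are at most $4b$ hops from a node. For constant $j$, the ends and lengths of all chains of at most $j$ hops from $v$ can therefore be listed in time $\tilde O(b^j)$.

**Lemma 2.** *Let $P$ be a shortest path from $v_0$ to $t$. Let $v_{j+1}$ be the first node of $P$ after $v_j$ that is not in $N(v_j)$, or $t$ if there is no such node.*

(i) *Every node $w$ of $P$ up to $v_j$ is the end of a chain from $v_0$ that has at most $j$ hops and length $d(v_0,w)$.*

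(ii) *If $v_{j+1}\ne t$, then $d(v_j,v_{j+1})\ge r(v_j)$.*

*Proof.* The nodes of $P$ from $v_j$ to the predecessor of $v_{j+1}$ are settled by the search from $v_j$. Hence the hops to these nodes and to $v_{j+1}$ are shortest paths, and (i) follows by induction. In (ii), the node $v_{j+1}$ is not settled, so it is at least as far from $v_j$ as every settled node. $\square$

## 4. Hidden Landmarks

In this section, we construct a sample that keeps meeting the sets an adversary asks about, although the adversary sees answers computed from the sample.

### 4.1. Tests

**Definition 3.** A *test* is a pair of node sets $Q\subseteq N$ with $|N|=b$. An answer is *wrong* if it is NO and $Q=N$, or if it is YES and $Q=\emptyset$. A *client* chooses each test from the previous answers and its own independent coins.

Let $\lambda=\lceil\ln^2n\rceil$, and let $\sigma$ be an integer with $64\lambda\le\sigma\le\sqrt n$. We set
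$$b=\sigma^2,\quad \mu=\lambda\sigma,\quad p=\frac{32\lambda}{\sigma},\quad \rho=\frac{80\lambda^2}{b},\quad g(x)=\frac{e^{(x-\mu)/\sigma}}{1+e^{(x-\mu)/\sigma}} .$$

> **Algorithm 1** Testing with Hidden Landmarks
>
> Initially, make each node a landmark independently with probability $p$.
>
> **input** a test $(Q,N)$
> 1. Let $X$ be the number of landmarks in $Q$.
> 2. Answer YES with probability $g(X)$, and NO otherwise.
> 3. If the answer is YES, then *refresh* $N$ with probability $\rho$: for each node of $N$, draw anew, independently with probability $p$, whether it is a landmark.

Up to logarithmic factors, a refresh creates $\sigma$ landmarks. The next proof shows that the status of a node stays hidden through about $\sigma^2$ positive answers. Our saving is the ratio of these two numbers.

**Lemma 3.** *Suppose a client submits at most $T=n^{O(1)}$ tests and stops, at the latest, after $y$ answers YES. Then w.h.p. no answer is wrong, and the total number of draws that produce a landmark is $\tilde O((n+y)/\sigma)$.*

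*Proof.* By the Chernoff bound, w.h.p. there are $O(\rho y+\lambda)$ refreshes. They lead to $O(n+b\rho y+b\lambda)=\tilde O(n+y)$ draws in total. Each draw succeeds independently with probability $p$, so the Chernoff bound also gives the second claim.

For the first claim, fix the coins of the client. Draw in advance independent bits $\omega_{(z,j)}$ with mean $p$, for all nodes $z$ and $0\le j\le T$. Bit $(z,j)$ is the status of $z$ after $z$ has been refreshed $j$ times. The *transcript* $\tau$ lists all answers $a_i\in\{0,1\}$, with 1 for YES, and all decisions whether to refresh.

The transcript before test $i$ determines the test $(Q_i,N_i)$. It also determines the set $I_i$ of indices of the current bits of the nodes in $Q_i$. Write $X_i=\sum_{\beta\in I_i}\omega_\beta$ and $g_i=g(X_i)$. Up to a factor that does not depend on $\omega$,
$$\Pr[\tau\mid\omega]\ \propto\ \prod_i\frac{e^{a_i(X_i-\mu)/\sigma}}{1+e^{(X_i-\mu)/\sigma}} .\tag{1}$$

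*Step 1: adding a landmark rarely makes the transcript much less likely.* Fix $\omega$ and an index $\beta$ with $\omega_\beta=0$. Let $\omega^\beta$ be obtained by setting this bit to 1. Put $Y=\sum a_i$ and $Z=\sum g_i$, where both sums range over the tests with $\beta\in I_i$. By (1),
$$\ln\frac{\Pr[\tau\mid\omega^\beta]}{\Pr[\tau\mid\omega]}
=\sum_{i:\,\beta\in I_i}\Big(\frac{a_i}\sigma-\ln\big(1+(e^{1/\sigma}-1)g_i\big)\Big)
\ \ge\ \frac Y\sigma-\Big(1+\frac1\sigma\Big)\frac Z\sigma .\tag{2}$$
We bound $Y$ and $Z$ for a random transcript, conditionally on $\omega$.

After each YES counted by $Y$, bit $\beta$ is retired with probability $\rho$, because $Q_i\subseteq N_i$. Hence
$$Y\le \frac b{40\lambda}\tag{3}$$
fails with probability at most $(1-\rho)^{\lfloor b/(40\lambda)\rfloor}\le e^{-\lambda}$.

Let $\gamma=8\lambda/\sigma$. Given the past, $\mathbb E[e^{-\gamma a_i}]\le\exp(-(1-e^{-\gamma})g_i)$. Whether $\beta\in I_i$ is determined by the past, so multiplying these bounds gives
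$$\mathbb E\big[\exp\big((1-e^{-\gamma})Z-\gamma Y\big)\big]\le1 .$$
By Markov's inequality and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$, the bound
$$Z\le(1+\gamma)\Big(Y+\frac\sigma8\Big)\tag{4}$$
fails with probability at most $e^{-\lambda}$.

We have $(1+1/\sigma)(1+\gamma)\le1+10\lambda/\sigma\le2$. If (3) and (4) hold, the right-hand side of (2) is therefore at least
$$-\frac{10\lambda Y}{\sigma^2}-\frac14\ \ge\ -\frac12\ >\ -\ln2 .$$
Call $(\omega,\tau)$ *good* if $\Pr[\tau\mid\omega^\beta]\ge\frac12\Pr[\tau\mid\omega]$ for every $\beta$ with $\omega_\beta=0$. By a union bound, the random pair $(\omega,\tau)$ is good except with probability at most $\zeta=2n(T+1)e^{-\lambda}$.

*Step 2: a test with $Q=N$ contains many landmarks.* Fix $i$. Let $A_j$ be the event that test $i$ takes place, $Q_i=N_i$, and $X_i=j$. Let $P_j$ be its probability.

Consider a good pair $(\omega,\tau)\in A_j$ and one of the $b-j$ indices $\beta\in I_i$ with $\omega_\beta=0$. The test and the set $I_i$ depend only on $\tau$, so $(\omega^\beta,\tau)\in A_{j+1}$. The probability of this pair is at least $p/2$ times that of $(\omega,\tau)$. Each pair in $A_{j+1}$ arises in this way at most $j+1$ times. Consequently,
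$$(j+1)\,P_{j+1}\ \ge\ (b-j)\,\frac p2\,(P_j-\zeta).$$
For $j<4\mu$, we have $j+1\le4\mu$ and $(b-j)p/2\ge bp/4=8\mu$. Thus $P_j\le\zeta+P_{j+1}/2$. Starting from $P_{4\mu}\le1$, we obtain $P_j\le2\zeta+2^{-2\mu}$ for all $j\le2\mu$.

Summing over $i$ and $j$ shows that w.h.p. every test with $Q_i=N_i$ has $X_i>2\mu$. A test with $X_i>2\mu$ is answered NO with probability at most $1-g(2\mu)\le e^{-\lambda}$. A test with $Q_i=\emptyset$ is answered YES with probability $g(0)\le e^{-\lambda}$. A union bound over the tests completes the proof. $\square$

### 4.2. Probes

We run the structure of Lemma 1 from every current landmark. It is built by replay when the landmark is drawn, and discarded when the node is refreshed.

**Definition 4.** For nodes $w,t$ with $r(w)<\infty$ and a number $\theta\ge0$, let $\mathrm{Probe}(w,t,\theta)$ be the answer of Algorithm 1 to the test
$$N=N(w),\qquad Q=\{z\in N(w)\mid D_z(t)\le(1+\xi)(\theta+r(w))\}.$$

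The set $Q$ is never computed. Algorithm 1 needs only the number of landmarks in $Q$, and for a landmark $z$ the value $D_z(t)$ can be looked up.

**Lemma 4.** *Consider a sequence of deletions and $m^{O(1)}$ probes that depends on the coins of Algorithm 1 only through earlier answers. Suppose at most $y$ answers are YES. Then w.h.p. every probe satisfies the following.*

(i) *If $d(w,t)\le\theta$, the answer is YES.*

(ii) *If the answer is YES, then $d(w,t)\le(1+\xi)(\theta+2r(w))$.*

*Moreover, w.h.p. the time is $\tilde O(b)$ per probe plus $(m+y)\,m^{1+o(1)}/\sigma$ in total.*

*Proof.* Both $N$ and $Q$ are determined by the deletions and the arguments of the probe, so Lemma 3 applies. If $d(w,t)\le\theta$, then every $z\in N(w)$ has $d(z,t)\le\theta+r(w)$, and hence $Q=N$. If the answer is YES, then some $z\in Q$ exists, and $d(w,t)\le r(w)+D_z(t)$. Finally, each landmark drawn costs time $m^{1+o(1)}$ over its lifetime. $\square$

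## 5. Distance Queries

A shortest path either is covered by a few hops or contains a node $w$ with small $r(w)$. In the first case, local search finds its length. In the second, a probe at $w$ is accurate. Algorithm 2 uses $\sigma=\lceil n^{1/(2k+1)}\rceil$.

> **Algorithm 2** Distance Query
>
> **input** nodes $s,t$
> 1. If $s$ and $t$ are copies of the same node, return 0.
> 2. List the chains of at most $k$ hops from $s$ and from $t$. Let $d_0$ be the least total length of a chain from $s$ and a chain from $t$ with a common end, or $\infty$ if there is no such pair.
> 3. **for** $L=1,\,1+\xi,\,(1+\xi)^2,\dots$ up to $(1+\xi)mU$ **do**
>    - If $d_0\le L$, return $d_0$.
>    - For $(u,u')\in\{(s,t),(t,s)\}$, go through the chains of at most $k-1$ hops from $u$ whose length $\ell$ and end $w$ satisfy $\ell\le L$ and $r(w)\le L/(2k)$. Call $\mathrm{Probe}(w,u',L-\ell)$ for each. At the first YES, return $(1+\xi)(1+1/k)L$.
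> 4. Return $\infty$.

**Theorem 1.** *Fix an integer $k\ge1$ and $\varepsilon>0$. For undirected graphs with $m$ edges and polynomially bounded positive integer lengths, there is a randomized decremental oracle with the following property. Against an adaptive adversary, w.h.p. it answers $q=m^{O(1)}$ distance queries with stretch $1+1/k+\varepsilon$ in total time*
$$(m+q)\,m^{1-1/(2k+1)+o(1)} .$$

*Proof.* Algorithm 2 accesses the landmarks only through probes, and each query receives at most one YES. Thus Lemma 4 applies with $y=q$.

No returned value is smaller than $d(s,t)$. This is clear for $d_0$. After a YES, Lemma 4(ii) gives
$$d(s,t)\le\ell+(1+\xi)(L-\ell+L/k)\le(1+\xi)(1+1/k)L .$$

Next, we show that an iteration with $L\ge d(s,t)$ returns. Let $P$ be a shortest $s$–$t$ path. Apply Lemma 2 from both ends to obtain $s=v_0,\dots,v_k$ and $t=v_0',\dots,v_k'$. If the subpaths from $s$ to $v_k$ and from $v_k'$ to $t$ share a node, then $d_0=d(s,t)\le L$ by Lemma 2(i). Otherwise, Lemma 2(ii) gives
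$$\sum_{j=0}^{k-1}\big(r(v_j)+r(v_j')\big)\le d(s,t)\le L .$$
One of these $2k$ nodes has radius at most $L/(2k)$. By symmetry, let it be $v_j$. It is the end of a chain of length $\ell=d(s,v_j)$ with at most $k-1$ hops, and $d(v_j,t)\le L-\ell$. Unless the algorithm has already returned, the probe for this chain answers YES by Lemma 4(i).

Hence, if $d(s,t)$ is finite, the algorithm returns at some $L\le(1+\xi)d(s,t)$. The stretch is $(1+\xi)^2(1+1/k)$, which is at most $1+1/k+\varepsilon$ for small $\xi$.

Chains and probes take time $\tilde O(b^k)=\tilde O(n^{1-1/(2k+1)})$ per query. The landmarks take time $(m+q)m^{1+o(1)}/\sigma$ in total. $\square$

## 6. Path Queries

In this section, we assemble a walk without asking a landmark for one. Where balls are small, we advance by local search and use probes to choose the direction. Where a ball is large, we make part of it the common source of a single-source structure. Such a source need not be hidden, and we cross it by one recursive query at a smaller scale.

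Let $\varepsilon\le1/13$. We use two instances of Theorem 1. The *fine* oracle has stretch $1+\varepsilon$ and $k=\lceil2/\varepsilon\rceil$. The *coarse* oracle has stretch 3 and $k=1$. We also use a third set of landmarks for probes. All three have independent coins. For hops, probes and cores, we set
$$h=\Big\lceil\log_{1+\varepsilon}\frac{288}\varepsilon\Big\rceil,\qquad \sigma=\lceil n^{1/(4h)}\rceil,\qquad \xi=\frac{\varepsilon^2}{288},\qquad \Delta=\lceil n^{1/6}\rceil .$$
A *scale* is a power $L\ge1$ of $1+\varepsilon$. Its *radius* is $R=\varepsilon L/288$. Thus $\xi L=\varepsilon R$ and $(1+\varepsilon)^hR\ge L$. Only $O(\log m)$ scales occur.

### 6.1. Cores and Strides

**Cores.** Each scale has a family of *cores*, initially empty. A core $K$ is created as a set of $\Delta$ nodes of some $\mathrm{ball}(v,R)$. Afterwards, it only loses nodes. For each core, we apply Lemma 1 to $G$ together with a new source, joined by edges of length $\lceil L\rceil$ to the nodes that have a copy in $K$. Such an edge is deleted when the last of these copies leaves $K$. Let $D_K(v)$ be the estimate for $v$ minus $\lceil L\rceil$. Then
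$$d(K,v)\le D_K(v)\le(1+\xi)\,d(K,v)+2\xi L .\tag{5}$$

**Strides.** Suppose $|\mathrm{ball}(v,R)|<\Delta$, and let Dijkstra's algorithm settle this ball. A *stride* from $v$ consists of the path found to a node outside the ball and adjacent to it, followed by a chain of at most $h$ hops. Every stride is longer than $R$. There are $O(\Delta b^h)=O(n^{2/3})$ strides from $v$.

> **Algorithm 3** Path Query, $\mathrm{Path}(s,t)$
>
> 1. If $s$ and $t$ are copies of the same node, return the empty walk. Otherwise, query the fine oracle. If it answers $\infty$, report that no walk exists. Let $L$ be the least scale not below its answer.
> 2. **for** each core $K$ of scale $L$, **while** $D_K(s)+D_K(t)\le(1+6\varepsilon)L$ **do**
>    - Pick $x\in K$ and query the coarse oracle for $(x,y)$, for all $y\in K$.
>    - If the answer for some $y$ exceeds $144R$, *evict* $x$ and this $y$ from $K$.
>    - Otherwise, use the structure of $K$ to obtain walks from $s$ to some $x'\in K$ and from some $y'\in K$ to $t$. Return them, joined by $\mathrm{Path}(x',y')$.
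> 3. Let $v=s$ and $B=L$, and let $W$ be the empty walk. **repeat**
>    - (a) If $|\mathrm{ball}(v,R)|\ge\Delta$, create a core of scale $L$ from $\Delta$ of its nodes. Return a shortest $s$–$t$ path, computed from scratch.
>    - (b) If $t\in\mathrm{ball}(v,R)$, return $W$ followed by a shortest $v$–$t$ path. If a stride from $v$ of length at most $B$ ends in $t$, return $W$ followed by this stride.
>    - (c) Go through the strides from $v$ whose length $\ell$ and end $w$ satisfy $\ell\le B$ and $r(w)\le\varepsilon\ell$. Call $\mathrm{Probe}(w,t,B-\ell)$ for each. At the first YES, append the stride to $W$, set $v=w$, and decrease $B$ by $(1-3\varepsilon)\ell$.

### 6.2. Analysis

Each of the three randomized components is accessed only through its answers, and only polynomially often. For each of them, the adversary and the rest of the algorithm together act as one adaptive adversary. We may therefore assume that the conclusions of Theorem 1 and Lemma 4 hold. In particular,
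$$d(s,t)\le L\le(1+\varepsilon)^2d(s,t).$$

**Lemma 5.** *Step 3 returns after $O(1/\varepsilon)$ iterations, with a walk of length at most $(1+4\varepsilon)L$. In every iteration, $d(s,v)+d(v,t)\le(1+4\varepsilon)L$.*

*Proof.* We claim the invariants
$$d(v,t)\le B\qquad\text{and}\qquad(1-3\varepsilon)\,\mathrm{length}(W)+B=L .$$
Both hold initially, and the second is preserved by construction. After a YES in (c), Lemma 4(ii) and $\xi L=\varepsilon R\le\varepsilon\ell$ give
$$d(w,t)\le(1+\xi)\big(B-(1-2\varepsilon)\ell\big)\le B-(1-3\varepsilon)\ell .$$
So the first is preserved as well. It follows that
$$\mathrm{length}(W)+B\le\frac{L}{1-3\varepsilon}\le(1+4\varepsilon)L,$$
which proves both length bounds. Each YES lowers $B\ge0$ by at least $(1-3\varepsilon)R$, which bounds the number of iterations.

It remains to show that (c) always obtains a YES. Take a shortest $v$–$t$ path, and let $v_0$ be its first node outside $\mathrm{ball}(v,R)$. Define $v_1,\dots,v_h$ by Lemma 2. Each $v_j$ is the end of a stride of length $\ell_j=d(v,v_j)\le B$. Since (b) did not return, no $v_j$ equals $t$. Hence $\ell_{j+1}\ge\ell_j+r(v_j)$ for all $j<h$.

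If $r(v_j)>\varepsilon\ell_j$ held for all $j<h$, we would have $\ell_h>(1+\varepsilon)^hR\ge L\ge B$, a contradiction. So one of these strides is eligible in (c). It satisfies $d(v_j,t)\le B-\ell_j$, and its probe, if reached, answers YES by Lemma 4(i). $\square$

**Lemma 6.** *The walk returned by Algorithm 3 has length at most $(1+13\varepsilon)\,d(s,t)$. A query leads to $O(\log m)$ recursive calls.*

*Proof.* We use induction on the integer $d(s,t)$. Suppose Step 2 returns, using the core $K$. By (5), $d(K,s)+d(K,t)\le(1+6\varepsilon)L$.

Each of the two walks reported from the source of $K$ has length at most $(1+\xi)(\lceil L\rceil+(1+6\varepsilon)L)<3\lceil L\rceil$. Neither can therefore revisit the source. Without their first edges, they are walks in $G$ of total length at most
$$(1+\xi)(1+6\varepsilon)L+4\xi L\le(1+7\varepsilon)L .$$
All nodes of $K$ are within distance $144R$ of $x$. Hence $d(x',y')\le288R=\varepsilon L\le d(s,t)/2$. There is only one recursive call, so this bounds the number of calls. By induction, the recursive walk has length at most $(1+13\varepsilon)\varepsilon L\le2\varepsilon L$.

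Together with Lemma 5, the returned walk has length at most
$$(1+9\varepsilon)L\le(1+9\varepsilon)(1+\varepsilon)^2d(s,t)\le(1+13\varepsilon)d(s,t)$$
in every case. $\square$

**Lemma 7.** *At each scale, there are $\tilde O(n^{13/12})$ evictions, and $\tilde O(n^{11/12})$ cores are created.*

*Proof.* We first show that the cores of one scale are disjoint at all times. Suppose a core is about to be created around $v$, and an existing core $K$ meets $\mathrm{ball}(v,R)$. By Lemma 5,
$$d(K,s)+d(K,t)\le(1+4\varepsilon)L+2R\le(1+5\varepsilon)L .$$
Then (5) gives $D_K(s)+D_K(t)\le(1+6\varepsilon)L$. This is impossible, because Step 2 has left the loop for $K$ without returning.

For a node $x$, define
$$\Phi(x)=\sum_{j=0}^{11}\ln\big|\mathrm{ball}(x,(2j+1)R)\big| .$$
This quantity lies in $[0,12\ln n]$ and never increases.

Consider a core $K$ at the moment of its creation around $v$. Let $S_j=\mathrm{ball}(v,2jR)$ at that moment. Since $|S_0|\ge1$ and $|S_{12}|\le n$, some $j\le11$ satisfies $|S_{j+1}|\le n^{1/12}|S_j|$. At the same moment, every $x\in K$ satisfies
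$$S_j\subseteq\mathrm{ball}(x,(2j+1)R)\subseteq S_{j+1} .$$
When $x$ and $y$ are evicted from $K$, we have $d(x,y)>48R$. Their balls of radius $(2j+1)R$ are then disjoint. One of them, say that of $x$, has lost at least half of $S_j$. This is at least a fraction $\frac12n^{-1/12}$ of its size at the creation of $K$. Hence $\Phi(x)$ has dropped by at least $\frac12n^{-1/12}$ while $x$ belonged to $K$. We charge the eviction to $x$.

A node belongs to at most one core of the scale at a time, so it is charged at most $24n^{1/12}\ln n$ times. This bounds the evictions. Finally, $\Delta$ times the number of cores created is at most $n$ plus twice the number of evictions. $\square$

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for every fixed $\varepsilon\in(0,\frac12]$, with $\delta=c_0\,\varepsilon/\log(1/\varepsilon)$. For undirected graphs with $m$ edges and polynomially bounded positive integer lengths, there is a randomized decremental oracle that, against an adaptive adversary, w.h.p. answers $q=m^{O(1)}$ distance and path queries with stretch $1+\varepsilon$ in total time*
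$$O\big((m+q)\,m^{1-\delta}\big)+S\cdot m^{o(1)} .$$
*Here, $S$ is the total number of edges of the reported walks, counted with multiplicity.*

*Proof.* Distance queries go to the fine oracle, and path queries go to Algorithm 3. By Lemma 6, the stretch is $1+13\varepsilon$, and there are $\tilde O(q)$ calls of Algorithm 3. Their costs are as follows.

- The fine oracle takes time $(m+q)m^{1-\varepsilon/5+o(1)}$.
- Each core costs $m^{1+o(1)}$, including the search from scratch in (a). By Lemma 7, all cores cost $m^{23/12+o(1)}$. Scanning them costs $\tilde O(m^{11/12})$ per call.
- Each pass through the loop of Step 2 makes at most $\Delta$ coarse queries and then evicts or returns. By Lemma 7, there are $\tilde O(m^{5/4}+qm^{1/6})$ coarse queries. By Theorem 1, they take time $m^{23/12+o(1)}+qm^{5/6+o(1)}$.
- Local searches and probes in Step 3 take time $\tilde O(\Delta b^{h+1})=\tilde O(m^{11/12})$ per call. By Lemma 5, there are $\tilde O(q)$ answers YES in total. By Lemma 4, the landmarks then cost $(m+q)m^{1-1/(4h)+o(1)}$.
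- A walk obtained from a core becomes part of the output, except for its first edge. These walks cost $(S+q)m^{o(1)}$.

The sum is $O((m+q)m^{1-1/(5h)})+Sm^{o(1)}$, where $h=O(\varepsilon^{-1}\log(1/\varepsilon))$. Replacing $\varepsilon$ by $\varepsilon/13$ proves the theorem. $\square$

## 7. Consequences and Limits

### 7.1. Iterative Cycle Packing

**Corollary 1.** *Fix $\varepsilon\in(0,\frac12]$. For an instance of weighted correlation clustering with $m$ edges, ICP can be run w.h.p. with the following relaxed choice of cycles: each packed cycle has at most $1+\varepsilon$ times as many edges as a shortest remaining conflicted cycle. With arithmetic on costs taking unit time, the running time is*
$$m^{2-\Omega(\varepsilon/\log(1/\varepsilon))}+S\cdot m^{o(1)},$$
*where $S$ is the total number of edges of the packed cycles. For integer costs, $S\le\sum_e|c_e|$. In particular, the time is subquadratic for costs $\pm1$.*

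*Proof.* Apply Theorem 2 to the attractive edges, with unit lengths. Make one pass over the repulsive edges for each threshold $\alpha=1,\,1+\varepsilon,\,(1+\varepsilon)^2,\dots$, up to the first value that is at least $m$. While a repulsive edge $uv$ is present and the estimate of $d(u,v)$ is at most $(1+\varepsilon)\alpha$, request a $u$–$v$ walk, extract a simple path from it, and pack the resulting cycle.

After the pass for $\alpha$, the ends of every remaining repulsive edge have distance greater than $\alpha$. Hence no conflicted cycle survives the last pass. During the pass for $\alpha$, all these distances exceed $\alpha/(1+\varepsilon)$, and every packed path has at most $(1+\varepsilon)^2\alpha$ edges. This gives the factor $(1+\varepsilon)^3$, and we rescale $\varepsilon$.

Each packed cycle deletes an edge, so there are $\tilde O(m)$ queries. Each reported walk has at most twice as many edges as the path extracted from it. For integer costs, each packed cycle consumes at least one unit of weight on each of its edges. $\square$

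### 7.2. Limits

The *combinatorial clique hypothesis* states that, for every fixed $j\ge3$ and $\eta>0$, no combinatorial algorithm detects a $j$-clique in a graph with $M$ nodes in time $O(M^{j-\eta})$. As usual, "combinatorial" informally excludes fast matrix multiplication, which our algorithms do not use. Both statements below come from known reductions.

**Proposition 1.** *Assume the combinatorial clique hypothesis, and let $\eta>0$. Consider combinatorial oracles that process $O(m)$ operations on unweighted undirected graphs with at most $m$ edges.*

(i) *Stretch below $1+1/k$ is impossible in total time $O(m^{2-2/(2k+1)-\eta})$, even without deletions.*

(ii) *If both insertions and deletions are allowed, stretch below $7/5$ is impossible in total time $O(m^{2-\eta})$.*

*Proof.* (i) Dalirrooyfard et al. (2022, Theorem 1.2) reduce $4k$-clique detection on $M$ nodes to a graph with $m=O(M^{2k+1})$ edges and $O(M^{2k})$ given node pairs. The reduction takes time linear in this size. If a clique exists, some pair has distance $4k$. Otherwise, all pairs have distance at least $4k+4$. The claim follows because $(2k+1)\big(2-\frac2{2k+1}\big)=4k$.

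(ii) We follow the approach of Jin & Xu (2022) to dynamic reachability. Given a graph $H$ with $M$ nodes, take six copies $V_0,\dots,V_5$ of its node set. Join $V_0$ to $V_1$, $V_2$ to $V_3$, and $V_4$ to $V_5$ according to adjacency in $H$. For each node $u$ in turn, use $O(M)$ updates to make the edges $w_1w_2$ and $w_3w_4$ present exactly for the neighbors $w$ of $u$. Then query $(v_0,v_5)$ for each neighbor $v$ of $u$. The distance is 5 if $uv$ lies in a 4-clique, and at least 7 otherwise. There are $O(M^2)$ edges and $O(M^2)$ operations. $\square$

For stretch $1+\varepsilon$ with $\varepsilon\to0$, Theorem 1 saves $(\frac12-o(1))\varepsilon$ in the exponent, while (i) permits at most $(1+o(1))\varepsilon$. In directed graphs, any finite stretch requires time $m^{2-o(1)}$ under the $k$-cycle hypothesis, even without updates (Dalirrooyfard et al., 2022, Theorem C.3).

## 8. Conclusion

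We have shown that, for every fixed $\varepsilon>0$, a linear number of adaptive deletions and $(1+\varepsilon)$-approximate distance queries in an undirected graph with polynomially bounded integer lengths can be processed in subquadratic time. Walks can be reported at an additional cost almost linear in their size. This gives a subquadratic bound for the search in Iterative Cycle Packing with near-shortest cycles. The bounds are asymptotic and amortized, and we make no claim about practical speed. It remains open whether a deterministic oracle exists, whether the factor two between Theorem 1 and Proposition 1(i) can be closed, and whether the factor $\log(1/\varepsilon)$ in Theorem 2 is needed.
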